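# Better fit, worse equilibrium: invariant measures of inference-based schemes for locally Lipschitz gradient systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-based schemes (ISALT) approximate the flow map of an ergodic SDE by least squares. They are trained on the one-step error but judged by their invariant measure. We ask what happens to the invariant measure when a basis function is added to the regression. For gradient systems and Euler-type schemes, the answer is an exchange law. To leading order in the time-step, whatever a new drift basis function removes from the training loss is added three times over to the stationary error. This error is the Fisher divergence of the invariant measure plus the mean square of its current velocity. The exact conditional mean is therefore the worst of the inferred drifts. A reflection of the fitted drift, which costs nothing, gives the best scheme in the same family.

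We also show that inference can change the order of a Runge–Kutta scheme in either direction. For nearly Gaussian systems, both the harm done by a better fit and the benefit of reflection persist at every time-step.

**Contents.** 1 Introduction · 2 Inferred schemes and their stationary error · 3 Invariant measure of inferred schemes · 4 Examples · 5 Conclusions and outlook

## 1 Introduction

Time-stepping schemes learned from data are used to simulate ergodic systems over long times. In the ISALT framework of Li, Lu and Ye [LLY21], the increment of the solution is regressed on basis functions of the state and the Brownian increment, and the residual is replaced by Gaussian noise. The basis comes from the Euler–Maruyama (EM), RK4 or split-step backward Euler scheme, which gives the inferred schemes IS-EM, IS-RK4 and IS-SSBE. Those authors prove that the estimators converge and that inference does not increase the one-step error of an explicit scheme. They study the invariant measure numerically, with and without an extra linear term $c_0x$.

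An extra basis function can only improve the fit. *Does it improve the invariant measure?*

We answer this question for the gradient system
$$dX_t=f(X_t)\,dt+\sqrt2\,dB_t,\qquad f=-\nabla V,\tag{1.1}$$
on $\mathbb R^d$, where $f$ may grow polynomially. The stationary error $\mathcal E$ of a scheme measures its failure to reproduce the Gibbs density and the absence of currents. Enlarge IS-EM by any set of functions of the state. We prove that, for the time-step $\delta$,
$$\mathcal E+3\,\mathrm{Res}=\delta^2\|w\|^2+O(\delta^3).\tag{1.2}$$
Here $\mathrm{Res}$ is the part of the training loss that such functions can remove, and the vector field $w$ does not depend on them (Theorem 3.2). In dimension one, $\mathcal E$ can be replaced by the Fisher divergence of the invariant measure.

Three further results complete the answer.

- The least stationary error in the parametric family is $\mathrm{Res}$, to leading order. It is attained by a mirror image of the least squares fit (Theorem 3.3).
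- For IS-RK4, extra functions of the state do help: the term $c_0x$ raises the order from one to two for coupled quartic wells. Yet adding the RK4 term to the inferred Heun scheme lowers the order from two to one for every nonlinear scalar drift in our class (Theorem 3.6).
- For nearly Gaussian systems, we compute the effect of each Hermite basis function at an arbitrary fixed time-step (Theorem 3.7).

The closest work on learned dynamics is by Zhang, Harlim and Li [ZHL21]. For globally Lipschitz coefficients, they bound the error in invariant statistics from above, linearly in the learning error. It is also known that a small regression error need not give accurate statistics, for chaotic systems [PYC24] and for Langevin dynamics with a suitably perturbed drift [CCSW26]. Training point forecasts on the squared error is known to suppress variability [Bro26, GAS26]. Equation (1.2) is an identity for the actual least squares minimizer. It holds with unlimited, fully observed data and with the residual variance restored.

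Our analysis builds on expansions of numerical invariant measures [TT90, DF12, Kop15]. Abdulle, Vilmart and Zygalakis [AVZ14] derived order conditions for the invariant measure by integration by parts. They showed that EM with drift $f-\frac\delta2Lf$, where $L$ is the generator, has order two. The mean of the true flow has the correction $+\frac\delta2Lf$, and this known difference of sign is our starting point. The new contributions are the exchange law, the optimality of reflection in arbitrary dictionaries, and Theorems 3.6 and 3.7.

Section 2 defines the schemes and the stationary error. Section 3 contains the theorems and proofs, Section 4 evaluates them on examples, and Section 5 discusses their limits. Table 1 collects the notation.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $\mu\propto e^{-V}$, $H=\nabla^2V$ | invariant density (and measure), Hessian |
| $L=\Delta+f\cdot\nabla$, $P_t$ | generator and semigroup of (1.1) |
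| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | inner product and norm of $L^2(\mu)$, Frobenius on matrices |
| $\operatorname{div}_\mu b=\nabla\cdot b+f\cdot b$ | negative adjoint of $\nabla$, taken row-wise on matrices |
| $\delta$, $\epsilon=\sqrt\delta$ | time-step and its square root |
| $z=(\xi,\eta)\sim N(0,I_{2d})$ | scaled Brownian increment and residual noise |
| $\mathcal A$, $\mathcal M$ | drift and noise dictionaries |
| $\Pi$, $\Pi_{\mathcal M}$ | orthogonal projections onto them in $L^2(\mu)$ |
| $\rho$, $v$ | invariant density and current velocity of a scheme |

## 2 Inferred schemes and their stationary error

### 2.1 The gradient system

Let $\mathcal P$ be the class of smooth functions that have polynomial growth together with all their derivatives. We write $g=O_{\mathcal P}(\delta^k)$ if each derivative of $\delta^{-k}g$, including the zeroth, has a polynomial bound independent of small $\delta$.

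**Assumption 2.1.** The potential $V\in\mathcal P$ is the sum of a convex function and a bounded smooth function with bounded derivatives. Moreover, $x\cdot\nabla V\ge c|x|^2-C$ for some $c,C>0$.

Then $\mu(x)\le Ce^{-c|x|^2}$ with new constants. We use the following result of Kopec [Kop15, Proposition 2.7 and Lemma 2.6], after rescaling time and $V$. If $g=O_{\mathcal P}(1)$ and $\mu(g)=0$, then for each $k\ge0$,
$$|\nabla^kP_tg(x)|\le C_ke^{-\lambda t}(1+|x|)^{m_k},\qquad\lambda>0 .$$
Consequently $Lu=g$ has a unique centered solution in $\mathcal P$, and $u=O_{\mathcal P}(1)$.

The gradient structure gives the identity
$$Lf=\Delta f-Hf=-\operatorname{div}_\mu H.\tag{2.1}$$

### 2.2 Inference as a projection

An *Euler-type* scheme has the form
$$Y_{n+1}=Y_n+\delta a(Y_n)+\sqrt{2\delta}\,M(Y_n)\xi_n+\delta\sigma_\eta\eta_n,\qquad a\in\mathcal A,\quad M\in\mathcal M.\tag{2.2}$$

**Assumption 2.2.** (a) $\mathcal M$ is a finite-dimensional space of symmetric matrix fields in $\mathcal P$, and $I\in\mathcal M$. (b) $\mathcal A$ is either a finite-dimensional space of vector fields in $\mathcal P$, or all of $L^2(\mu;\mathbb R^d)$. (c) $\operatorname{div}_\mu\mathcal M\subset\mathcal A$.

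In the entry-wise regression of [LLY21], $\mathcal M$ consists of the constant diagonal matrices. Condition (c) then says that $f_k$ is a basis function for the $k$-th entry. Thus Assumption 2.2 covers IS-EM and all its enlargements by finitely many functions of the state in $\mathcal P$.

We work in the limit of infinite data, where the estimator is the $L^2$ projection [LLY21, Section 3.2]. With $X_0\sim\mu$, the inferred pair $(\hat a,\hat M)$ minimizes
$$\mathrm{Loss}(a,M)=\mathbb E\Big|\frac{X_\delta-X_0}\delta-a(X_0)-\sqrt2M(X_0)\frac{B_\delta}\delta\Big|^2 .$$
The diagonal matrix $\sigma_\eta$ holds the root mean square residuals of the entries. Define
$$a^*(x)=\frac{\mathbb E[X_\delta-X_0\mid X_0=x]}\delta,\qquad M^*(x)=\frac{\mathbb E[(X_\delta-X_0)B_\delta^\top\mid X_0=x]}{\sqrt2\,\delta}.$$
By orthogonality,
$$\mathrm{Loss}(a,M)=\|a-a^*\|^2+\tfrac2\delta\|M-M^*\|^2+\mathrm{Loss}(a^*,M^*).\tag{2.3}$$
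Hence $\hat a=\Pi a^*$ and $\hat M=\Pi_{\mathcal M}M^*$. The minimal loss depends on $\mathcal A$ only through
$$\mathrm{Res}=\|a^*-\hat a\|^2 .$$

**Lemma 2.3.** Under Assumptions 2.1 and 2.2,
$$a^*=f+\tfrac\delta2Lf+O_{\mathcal P}(\delta^2),\qquad \hat M=I-\tfrac\delta2\Pi_{\mathcal M}H+O_{\mathcal P}(\delta^2).$$
Moreover, $\hat a=f+O_{\mathcal P}(\delta)$ and $\sigma_\eta=O(\epsilon)$.

*Proof.* The first formula is the Taylor expansion of $a^*=\delta^{-1}\int_0^\delta P_sf\,ds$. For a vector field $g\in\mathcal P$, Itô's formula gives
$$\mathbb E[g(X_s)B_s^\top\mid X_0]=\int_0^s\mathbb E[\sqrt2\,\nabla g(X_t)+Lg(X_t)B_t^\top\mid X_0]\,dt .$$
Using this for $g=Lf$ and then for $g=f$, we get $\mathbb E[f(X_s)B_s^\top\mid X_0]=-\sqrt2sH+O(s^2)$ in $L^2$. Integration in $s$ gives $M^*=I-\frac\delta2H+O(\delta^2)$ in $L^2(\mu)$.

Now project, noting that $f=\operatorname{div}_\mu I\in\mathcal A$. On a finite-dimensional subspace of $\mathcal P$, bounds in $L^2(\mu)$ are bounds in $\mathcal P$. Finally, $|\sigma_\eta|^2\le\mathrm{Loss}(f,I)=O(\delta)$. ∎

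### 2.3 Stationary error

We call a scheme $Y_{n+1}=\Psi(Y_n,z_n)$ *admissible* if
$$\Psi(x,z)=x+\sqrt2\,\epsilon\xi+\delta f(x)+\epsilon^3S(x,z)+\delta^2b(x,z),\tag{2.4}$$
where $S$ is odd in $z$, $b$ is even in $z$, and both are $O_{\mathcal P}(1)$. They may depend on $\delta$. By Lemma 2.3, the inferred Euler-type schemes are admissible.

Explicit schemes with superlinear drift can fail to be ergodic [MSH02], so we add a safeguard in the spirit of the projected Euler method [BIK16]. Put $R=\log(1/\delta)$. Before each step, replace the state $x$ by its projection $\pi x$ onto the ball of radius $R$. Also multiply $S$ and $b$ by $\chi(z/R)$, where $\chi$ is a smooth radial cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We will see that the safeguard acts with probability smaller than every power of $\delta$.

Let $(Y_n)_{n\in\mathbb Z}$ be the stationary safeguarded chain and $\rho$ its density. Its current velocity, the discrete version of Nelson's [Nel67], is
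$$v(y)=\frac1{2\delta}\,\mathbb E[Y_1-Y_{-1}\mid Y_0=y].$$
The true process has $\rho=\mu$ and, by reversibility, $v=0$. We therefore define
$$\mathcal I=\int\Big|\nabla\log\frac\rho\mu\Big|^2\rho,\qquad\mathcal J=\int|v|^2\rho,\qquad\mathcal E=\mathcal I+\mathcal J.\tag{2.5}$$
The sum $\mathcal E$ has the form of the joint large deviation cost of a density and a current for (1.1), up to a factor $4$ [MNW08].

### 2.4 Algorithm

The remedy that comes out of our analysis needs no further data.

> **Algorithm 1: Inference followed by reflection**
>
> 1. Estimate $\hat a$, $\hat M$ and $\sigma_\eta$ by least squares.
> 2. Set $\tilde a=2\operatorname{div}_\mu\hat M-\hat a$.
> 3. Run (2.2) with $\tilde a$, $\hat M$ and $\sigma_\eta$.

IS-EM has $a_k=c_0x_k+c_1f_k$ and $M_{kk}=c_2$ in each entry. For it, step 2 is
$$(c_0,c_1,c_2)\longmapsto(-c_0,\;2c_2-c_1,\;c_2).$$

## 3 Invariant measure of inferred schemes

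We first show that a single vector field governs the stationary error of an admissible scheme. We then compute this field for inferred schemes. In Sections 3.1–3.3, Assumption 2.1 holds, $\delta$ is small, and constants may depend on $V$ and on the dictionaries.

### 3.1 Expansion for explicit schemes

Associate with (2.4) the fields
$$\bar b=\mathbb E_zb,\qquad K=\tfrac1{\sqrt2}\,\mathbb E_z[S\xi^\top+\xi S^\top],\qquad D=\tfrac12Lf+\bar b-\operatorname{div}_\mu K.\tag{3.1}$$
Let $u$ be the centered solution of $Lu=\operatorname{div}_\mu D$. Then $D-\nabla u$ is orthogonal to $\nabla g$ for every $g\in\mathcal P$.

**Theorem 3.1 (Stationary error).** A safeguarded admissible scheme has a unique invariant law. Its density is positive and $C^1$, and for every $m$,
$$\int(1+|x|)^m\,|\rho-(1+\delta u)\mu|=O(\delta^2).\tag{3.2}$$
Moreover, up to errors $O(\delta^2)$,
$$\sqrt{\mathcal I}=\delta\|\nabla u\|,\qquad\sqrt{\mathcal J}=\delta\|D-\nabla u\|,\qquad\sqrt{\mathcal E}=\delta\|D\|.\tag{3.3}$$
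In stationarity, the safeguard changes a given step with probability $O(\delta^q)$ for every $q$.

*Proof.* The cutoff preserves admissibility and changes $D$ by $O_{\mathcal P}(\delta^q)$ for every $q$, so we absorb it into $S$ and $b$. The letter $\ell$ denotes any quantity bounded by a constant times a power of $R$. Let $Q$ be the transition kernel and set $\|\cdot\|_*=\|\cdot\|_{L^1(dx)}+\|\cdot\|_{C^1}$. Each moment of $Q(x,\cdot)$ is at most $\ell$, uniformly in $x$.

*Step 1: the transition density.* For $|x|\le R$, write $\Psi=x+\sqrt2\epsilon(\xi+\vartheta(x,z))$. The function $\vartheta$ and its first two derivatives in $\xi$ are bounded by $\epsilon\ell$. Thus $\xi\mapsto\Psi$ is a diffeomorphism of $\mathbb R^d$, and its inverse satisfies $|\xi(y)-(y-x)/\sqrt{2\delta}|\le1$. The transition density is
$$p(x,y)=(4\pi\delta)^{-d/2}\,\mathbb E_\eta\big[e^{-|\xi(y)|^2/2}/\det(I+\partial_\xi\vartheta)\big]>0 .$$
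It follows that, for all $x$ and $y$,
$$p+|\nabla_yp|\le C\delta^{-d},\qquad|\nabla_yp|\le C\delta^{-1}(R+|y|)\,p.\tag{3.4}$$
Also, for any fixed $C_0$, we have $p(x,y)\ge c\epsilon^{-d}$ when $|x|,|y|\le C_0\epsilon$.

*Step 2: mixing in polynomial time.* Put $n_*=\lceil\delta^{-2}\rceil$ and start from any point. At step $n<n_*$, let $j=n_*-n$ and shift $\xi_n$ by $s_n=-\pi Y_n/(\sqrt2\epsilon j)$. The shifted chain satisfies
$$Y_{n+1}=(1-1/j)\,\pi Y_n+\sqrt2\epsilon\xi_n+\delta f(\pi Y_n)+O(\epsilon^3\ell).$$
Since $x\cdot f\le C$, the numbers $m_n=\mathbb E|\pi Y_n|^2$ obey
$$m_{n+1}\le\mathbb E|Y_{n+1}|^2\le(1-1/j)^2m_n+C\delta .$$
Dividing by $(j-1)^2$ when $j\ge2$ and summing gives $m_n/j^2\le R^2/n_*^2+2C\delta/j$. The relative entropy of the shifted noise with respect to the original noise is therefore
$$\mathrm{KL}=\frac12\sum_n\mathbb E|s_n|^2=\frac1{4\delta}\sum_n\frac{m_n}{j^2}\le C\log\frac1\delta .$$
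The last step has $j=1$, so $\mathbb E|Y_{n_*}|^2\le C\delta$. For a suitable $C_0$, the event $A=\{|Y_{n_*}|\le C_0\epsilon\}$ thus has shifted probability at least $1/2$. The entropy inequality gives $\frac12\log(1/\mathbb P(A))\le\mathrm{KL}+\log2$ for the original chain, so $\mathbb P(A)\ge\delta^{C}$.

By Step 1, $Q^{n_*+1}(x,\cdot)$ dominates $\delta^k$ times the uniform law on the ball of radius $C_0\epsilon$, for some $k$ and all $x$. Doeblin's theorem gives a unique invariant law, and Step 1 gives its regularity. For a signed density $\nu$ of total mass one,
$$\|\nu-\rho\|_{L^1}\le(n_*+1)\|\nu Q-\nu\|_{L^1}+(1-\delta^k)\|\nu-\rho\|_{L^1}.$$
Hence, for a fixed $k_0$,
$$\|\nu-\rho\|_{L^1}\le\delta^{-k_0}\|\nu Q-\nu\|_{L^1}.\tag{3.5}$$

*Step 3: one step acting on a density.* Freeze $S$ and $b$, and set $\Psi^t=x+\sqrt2t\xi+t^2f+t^3S+t^4b$ for $|t|\le\epsilon$. Since $\Psi^{-t}(x,-z)=\Psi^t(x,z)$, the Taylor series of $\mathbb E_zg(\Psi^t)$ has the form $\sum_jt^{2j}A_jg$. The $A_j$ are differential operators with coefficients $O_{\mathcal P}(1)$. They satisfy $A_0=I$, $A_1=L$ and $A_j1=0$ for $j\ge1$. Let $A_j^*$ be the formal adjoint in $L^2(\mu)$. We claim that, for $\phi=O_{\mathcal P}(1)$ and every $n$,
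$$\Big\|(\phi\mu)Q-\mu\sum_{j\le n}\delta^jA_j^*\phi\Big\|_*=O(\delta^n).\tag{3.6}$$

Replace $\phi\mu$ by $\varrho=\chi(4x/R)\phi\mu$. By the Gaussian decay of $\mu$ and (3.4), both terms change by less than any power of $\delta$. On the ball of radius $R$ we have $|\partial_x\Psi^t-I|\le1/2$, so $\Psi^t(\cdot,z)$ is a diffeomorphism onto its image. It transports $\varrho$ to the density
$$(\varrho/\det\partial_x\Psi^t)\circ(\Psi^t)^{-1}.$$
This density is smooth in $(t,y)$ and is supported in $|y|\le\ell+2|z|$. Each of its derivatives is bounded by $\ell(1+|z|)^m$ for some $m$. Expand it in $t$ to order $2n+1$ and average over $z$. At $t=\epsilon$ the remainder is $O(\delta^{n+1}\ell)$ in $\|\cdot\|_*$. Testing against $g\in C_c^\infty$ identifies the coefficients and proves (3.6).

Direct calculation gives
$$A_2=\tfrac12\Delta^2+f\cdot\nabla\Delta+(\tfrac12ff^\top+K):\nabla^2+\bar b\cdot\nabla,$$
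$$\tfrac12L^2=\tfrac12\Delta^2+f\cdot\nabla\Delta+(\tfrac12ff^\top-H):\nabla^2+\tfrac12Lf\cdot\nabla .$$
Subtracting and using (2.1), we obtain
$$A_2=T+D\cdot\nabla,\qquad Tg=\tfrac12L^2g+\operatorname{div}_\mu\big((K+H)\nabla g\big).\tag{3.7}$$
The operator $T$ is symmetric in $L^2(\mu)$ and $T1=0$. Thus $A_2^*\phi=T\phi-\operatorname{div}_\mu(\phi D)$.

*Step 4: correctors.* As in [DF12, Kop15], put $u_0=1$ and solve successively
$$Lu_k=-\sum_{j=2}^{k+1}A_j^*u_{k+1-j},\qquad\mu(u_k)=0 .$$
The right sides are centered because $A_j1=0$. Hence $u_k=O_{\mathcal P}(1)$, and $u_1=u$ by (3.7).

For $h=\sum_{k\le n}\delta^ku_k$, estimate (3.6) gives $\|(h\mu)Q-h\mu\|_*=O(\delta^n)$. By (3.5), $\|\rho-h\mu\|_{L^1}=O(\delta^{n-k_0})$. The identity
$$\rho-h\mu=(\rho-h\mu)Q+\big((h\mu)Q-h\mu\big)$$
and (3.4) give a $C^1$ bound, at the cost of a factor $\delta^{-d}$. Cauchy–Schwarz and the moment bounds give weighted $L^1$ bounds, at the cost of a square root and a factor $\ell$. So for each $q$ we can choose $n\ge q$ such that, for every $m$,
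$$\|\rho-h\mu\|_*+\int(1+|x|)^m|\rho-h\mu|=O(\delta^q).\tag{3.8}$$
This proves (3.2) and the claim about the safeguard.

*Step 5: score and current.* Take $q=d+37$ and $G=\{\mu\ge\delta^{32}\}$. On $G$ we have $|y|\le C\sqrt R$ and $h\ge1/2$. There, $\rho/\mu-h$ and its gradient are $O(\delta^4)$. Therefore
$$\nabla\log(\rho/\mu)=\delta\nabla u+O(\delta^2(1+|y|)^m)\quad\text{on }G.$$

For the backward increment, we use
$$\rho(y)\,\mathbb E[Y_{-1}-Y_0\mid Y_0=y]=((x\rho)Q)(y)-y\,(\rho Q)(y).$$
On $G$, by (3.4), (3.8) and (3.6), the right side equals
$$\mu\sum_{j\le n}\delta^j\big[A_j^*(xh)-xA_j^*h\big]+O(\delta^{37}\ell),$$
evaluated at $y$. The bracket vanishes for $j=0$ and equals $hf+2\nabla h$ for $j=1$. For $j=2$ it equals $Tx-D+O_{\mathcal P}(\delta)$, and $Tx=A_2x-D=\bar b-D$. Hence on $G$,
$$\mathbb E[Y_{-1}-Y_0\mid Y_0=y]=\delta f+\delta^2(\bar b+2\nabla u-2D)+O(\delta^3(1+|y|)^m).$$
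The forward increment has mean $\delta f+\delta^2\bar b$. It follows that $v=\delta(D-\nabla u)+O(\delta^2(1+|y|)^m)$ on $G$.

For the complement, $\rho(G^c)\le\delta^{16}\int|h|\sqrt\mu+O(\delta^q)=O(\delta^{16})$. By (3.4) and Jensen's inequality, $\nabla\log(\rho/\mu)$ and $v$ have $L^4(\rho)$ norms at most $\ell/\delta$. By Hölder's inequality, $G^c$ contributes $O(\delta^3\ell)$ to the $L^2(\rho)$ errors. Thus both expansions hold in $L^2(\rho)$ with error $O(\delta^2)$.

Finally, for $F=O_{\mathcal P}(1)$, (3.2) and Cauchy–Schwarz give $\rho(|F|^2)=\|F\|^2+O(\delta\|F\|+\delta^2)$. So $\|F\|_{L^2(\rho)}=\|F\|+O(\delta)$. Since $\nabla u\perp D-\nabla u$, this proves (3.3). ∎

### 3.2 The exchange law for Euler-type schemes

**Theorem 3.2 (Exchange law).** Under Assumption 2.2, let
$$N=H-\Pi_{\mathcal M}H,\qquad w=-\operatorname{div}_\mu N .$$
These fields do not depend on $\mathcal A$. The inferred scheme has $D=\frac12(w+\Pi w)+O_{\mathcal P}(\delta)$, and the following statements hold.

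(a) $\mathcal E+3\,\mathrm{Res}=\delta^2\|w\|^2+O(\delta^3)$. Hence, for two drift dictionaries with the same $\mathcal M$, the stationary errors and minimal losses satisfy
$$\mathcal E'-\mathcal E=3\,(\mathrm{Loss}-\mathrm{Loss}')+O(\delta^3).$$

(b) If $d=1$, or if $\mathcal A$ consists of gradients, then $\mathcal J=O(\delta^4)$, and (a) holds with $\mathcal I$ in place of $\mathcal E$.

(c) For every $\mathcal A$,
$$\rho(|\nabla V|^2-\Delta V)=\delta\|N\|^2+O(\delta^2),$$
whereas the true average is zero. Unless $H\in\mathcal M$, the total variation error has order exactly $\delta$.

*Proof.* An admissible scheme (2.2) has $\bar b=(a-f)/\delta$ and $K=2(M-I)/\delta$. Since $\operatorname{div}_\mu I=f$, (3.1) and Lemma 2.3 give
$$\delta D=a^*+a-2\operatorname{div}_\mu M+O_{\mathcal P}(\delta^2).\tag{3.9}$$
Put $W=a^*-\operatorname{div}_\mu\hat M$. By Lemma 2.3 and (2.1), $W=\frac\delta2w+O_{\mathcal P}(\delta^2)$. By Assumption 2.2(c), $\hat a-\operatorname{div}_\mu\hat M=\Pi W$. Therefore
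$$\delta D=W+\Pi W+O_{\mathcal P}(\delta^2),\qquad\mathrm{Res}=\|W-\Pi W\|^2 .$$
Pythagoras' theorem gives
$$\|W+\Pi W\|^2+3\|W-\Pi W\|^2=4\|W\|^2 .$$
Together with (3.3) and (2.3), this proves (a).

For (b), note that $Lf=\nabla(\frac12|\nabla V|^2-\Delta V)$ and that $w+\Pi w\in Lf+\mathcal A$. Under either hypothesis, $w+\Pi w$ is the gradient of a function in $\mathcal P$. So $\|D-\nabla u\|=O(\delta)$.

For (c), (3.2) and integration by parts give, for $g\in\mathcal P$,
$$\rho(Lg)=-\delta\langle D,\nabla g\rangle+O(\delta^2).\tag{3.10}$$
Take $g=-V$, so that $\nabla g=f\in\mathcal A$. Up to $O(\delta)$,
$$\langle D,f\rangle=\langle w,f\rangle=-\langle N,H\rangle=-\|N\|^2 .$$
This proves the formula. By Cauchy–Schwarz and (3.2),
$$\rho(LV)^2\le\|\rho-\mu\|_{L^1}\int(LV)^2|\rho-\mu|\le C\delta\,\|\rho-\mu\|_{L^1}.$$
If $N\ne0$, then $\|\rho-\mu\|_{L^1}\ge c\delta$. The matching upper bound is in (3.2). ∎

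Formula (3.9) explains the law. The loss measures the distance from $a$ to $a^*$. The stationary error measures the distance from $a$ to the mirror image of $a^*$ through $\operatorname{div}_\mu M$. This leads to Algorithm 1.

**Theorem 3.3 (Optimality of reflection).** Under Assumption 2.2, every admissible choice of coefficients in (2.2) satisfies
$$\sqrt{\mathcal E}\ge\sqrt{\mathrm{Res}}-O(\delta^2).$$
The scheme of Algorithm 1 is admissible and satisfies $\sqrt{\mathcal E}=\sqrt{\mathrm{Res}}+O(\delta^2)$. Its loss exceeds the minimal loss by $O(\delta^2)$. It has $\mathcal E=O(\delta^4)$ if and only if $Lf\in\mathcal A$.

*Proof.* In (3.9), $a-2\operatorname{div}_\mu M$ belongs to $\mathcal A$. So $\delta\|D\|\ge\|a^*-\Pi a^*\|-O(\delta^2)$.

The reflected drift is $\tilde a=\hat a-2\Pi W=f+O_{\mathcal P}(\delta)$. For it, (3.9) reads $\delta D=a^*-\hat a+O_{\mathcal P}(\delta^2)$, and the loss increases by $4\|\Pi W\|^2=O(\delta^2)$. Now apply (3.3), and note that $\sqrt{\mathrm{Res}}=\frac\delta2\|Lf-\Pi Lf\|+O(\delta^2)$. ∎

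**Remark 3.4 (Learning a direction doubles its bias).** The effect is visible in single observables. By (3.10), the leading bias of $Lg$ is $-\frac\delta2\langle w,\nabla g\rangle$ when $\nabla g\perp\mathcal A$. It becomes $-\delta\langle w,\nabla g\rangle$ once $\nabla g$ is added to the dictionary.

**Remark 3.5 (Other schemes).** For constant diagonal $\mathcal M$, the total noise in entry $k$ is Gaussian with variance $\mathbb E|X^k_\delta-X^k_0-\delta\hat a_k(X_0)|^2$. So the theorems also apply to the usual emulator that fits a mean and a residual variance without observing $B$. In this case $H\in\mathcal M$ only when $\mu$ is a product of Gaussians.

Part (c) also holds for IS-SSBE, if $c_0$ is excluded or $x_k,f_k$ are linearly independent for each $k$. That scheme replaces the basis function $f$ by $(I+\delta H)^{-1}f=f+O_{\mathcal P}(\delta)$. The field $\hat a-a^*=O_{\mathcal P}(\delta)$ is orthogonal to this function, so (3.9) again gives $\langle D,f\rangle=\langle w,f\rangle+O(\delta)$.

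### 3.3 Change of order for Runge–Kutta schemes

Take an explicit Runge–Kutta tableau $(a_{ij},\beta_i)$ of order at least two, with nodes $\tau_i=\sum_ja_{ij}$. Treating the noise as a constant force gives the increment $\sqrt2\epsilon\xi+\delta\tilde f$, where
$$\tilde f=\sum_i\beta_if(Z_i),\qquad Z_i=x+\sum_ja_{ij}\big(\delta f(Z_j)+\sqrt2\epsilon\xi\big).$$
The number $\kappa=\sum_i\beta_i\tau_i^2$ equals $1/3$ for the standard RK4 and $1/2$ for Heun's method. The inferred scheme regresses entry $k$ of $X_\delta-X_0$ on $\xi_k$, $\tilde f_k$ and any extra basis functions, and adds residual noise as before.

For RK4 this is IS-RK4, because the basis function in [LLY21] differs from $\tilde f$ by a multiple of $\xi$. We use the standard tableau, as the text of that paper prescribes, although its displayed last stage has a half step.

**Theorem 3.6 (Gain and loss of order).**

(a) Enlarge entry $k$ of IS-RK4 by finitely many functions of the state in $\mathcal P$ which, together with $f_k$, are linearly independent. Let $\Pi$ project entry $k$ onto the span of $f_k$ and these functions. Then
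$$D=-\tfrac16(\Delta f-\Pi\Delta f)+O_{\mathcal P}(\delta),$$
while the plain scheme has $D=-\frac16\Delta f+O_{\mathcal P}(\delta)$. If $\Pi\Delta f=\Delta f$, then $\sqrt{\mathcal E}$ and $\|\rho-\mu\|_{L^1}$ are $O(\delta^2)$.

(b) Let $d=1$ and suppose that $f$ is not affine. With the basis $\{\xi,\tilde f^{\rm Heun}\}$, both errors are $O(\delta^2)$. With the larger basis $\{\xi,\tilde f^{\rm Heun},\tilde f^{\rm RK4}\}$, both have order exactly $\delta$.

*Proof.* Taylor expansion gives
$$\tilde f=f-\tfrac\epsilon{\sqrt2}H\xi+\delta\big(-\tfrac12Hf+\kappa f''(\xi,\xi)\big)+O_{\mathcal P}(\epsilon^3).$$
Write $B_{\delta s}=\epsilon\tilde B_s$, so that $\xi=\tilde B_1$. Then
$$\int_0^1\mathbb E[\tilde B_s\mid\xi]\,ds=\tfrac12\xi,\qquad\int_0^1\mathbb E[\tilde B_s\tilde B_s^\top\mid\xi]\,ds=\tfrac13\xi\xi^\top+\tfrac16I .$$
Expand $X_{\delta s}=X_0+\sqrt2\epsilon\tilde B_s+\delta\int_0^sf(X_{\delta t})\,dt$ repeatedly in $\epsilon$. The remainders are controlled by the moments of $\mu$. We obtain, in $L^2$,
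$$\mathbb E[X_\delta-X_0\mid X_0,\xi]=\sqrt2\epsilon\xi+\delta\tilde f+\delta^2(\Gamma+\epsilon\Gamma_1)+O(\delta^3),$$
where
$$\Gamma=(\tfrac13-\kappa)f''(\xi,\xi)+\tfrac16\Delta f .$$
The coefficient $\Gamma_1\in\mathcal P$ is odd in $\xi$, because the equation and the scheme are unchanged when $\epsilon$ and the noise both change sign.

In the larger basis of (b), replace $\tilde f^{\rm RK4}$ by $6(\tilde f^{\rm Heun}-\tilde f^{\rm RK4})/\delta$, which equals $f''\xi^2$ at $\epsilon=0$. In all cases, the basis functions then lie in $\mathcal P$ as functions of $(\epsilon,x,\xi)$ and are linearly independent at $\epsilon=0$. Under $(\epsilon,\xi)\mapsto(-\epsilon,-\xi)$, each changes at most its sign.

Let $\Pi^\epsilon$ be the projection onto their span in $L^2(\mu\otimes N(0,I_d))$. The fitted increment is the plain increment plus
$$\delta^2\,\Pi^\epsilon(\Gamma+\epsilon\Gamma_1)+O_{\mathcal P}(\delta^3).$$
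The function $\Pi^\epsilon(\Gamma+\epsilon\Gamma_1)$ is smooth in $\epsilon$ near $0$ and is invariant under the sign change. Its even part in $\xi$ is therefore $\Pi^0\Gamma+O_{\mathcal P}(\delta)$, and its odd part is $O_{\mathcal P}(\epsilon)$. Also $\sigma_\eta=O(\epsilon)$, since the plain scheme belongs to the family.

So the inferred scheme is admissible. Up to $O_{\mathcal P}(\delta)$, it has $K=-H$ and $\bar b=\frac12Lf-\mathbb E_\xi[\Gamma-\Pi^0\Gamma]$. By (3.1) and (2.1),
$$D=-\mathbb E_\xi[\Gamma-\Pi^0\Gamma]+O_{\mathcal P}(\delta).\tag{3.11}$$
The same formula without $\Pi^0\Gamma$ holds for the plain scheme. For RK4 we have $\Gamma=\frac16\Delta f$, and (a) follows from Theorem 3.1.

For Heun's method in dimension one, $\Gamma=-\frac16f''(\xi^2-1)$. It has zero mean in $\xi$ and is orthogonal to $\xi$ and $f$. So $D=O_{\mathcal P}(\delta)$ for the smaller basis.

For the larger basis, let $\psi=f''-\langle f'',f\rangle f/\|f\|^2$. The range of $\Pi^0$ has the orthogonal basis $\xi$, $f$ and $e=\psi+f''(\xi^2-1)$. Since $f''\xi^2$ lies in this range,
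$$\Gamma-\Pi^0\Gamma=\frac16\Big(\psi-\frac{\|\psi\|^2}{\|\psi\|^2+2\|f''\|^2}\,e\Big).$$
By (3.11),
$$u'=D=-\frac{\|f''\|^2}{3(\|\psi\|^2+2\|f''\|^2)}\,\psi+O_{\mathcal P}(\delta).$$
If $\psi=0$, then $f''=\lambda f$ for some $\lambda$. Polynomial growth excludes $\lambda>0$ and dissipativity excludes $\lambda<0$, so $f$ would be affine. Hence $\psi\ne0$, and Theorem 3.1 proves (b). ∎

### 3.4 Large time-steps

We now fix an arbitrary $\delta>0$ and let the perturbation of a Gaussian system be small instead. Consider
$$V=\tfrac12\sum_k\lambda_kx_k^2+rU,\qquad\lambda_k>0,\quad r\downarrow0,$$
where $U$ is a polynomial with $x\cdot\nabla U\ge-C(1+|x|^2)$. Let $\gamma$ and $P_t^0$ be the invariant law and semigroup at $r=0$. The product Hermite polynomials $\mathrm{He}_\alpha$ of $\gamma$ satisfy $P^0_t\mathrm{He}_\alpha=e^{-\lambda_\alpha t}\mathrm{He}_\alpha$, where $\lambda_\alpha=\sum_k\alpha_k\lambda_k$. For $\alpha\neq0$,
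$$\mu(\mathrm{He}_\alpha)=-r\gamma(U\,\mathrm{He}_\alpha)+O(r^2).$$

In entry $k$ we use the basis $\xi_k$, $f_k$ and $\{\mathrm{He}_\beta:\beta\in\mathcal B_k\}$. Here $\mathcal B_k$ is a finite set that does not contain the unit multi-index $e_k$. Empty sets give IS-EM without $c_0$. The safeguard is now only the projection of the state onto the ball of radius $\log(1/r)$.

**Theorem 3.7 (Every time-step).** Let $|\alpha|\ge2$ and $\alpha\notin\{2e_1,\dots,2e_d\}$. Then $\rho(\mathrm{He}_\alpha)=\theta_\alpha\,\mu(\mathrm{He}_\alpha)+O(r^2)$, with
$$\theta_\alpha=\frac1{e^{\lambda_\alpha\delta}-1}\sum_{k:\,\alpha_k\ge1}\alpha_k\lambda_k\int_0^\delta e^{\lambda_ks}\,\omega_k\big((\lambda_\alpha-\lambda_k)s\big)\,ds,$$
where
$$\omega_k(t)=\begin{cases}1&\text{if }\alpha-e_k\notin\mathcal B_k,\\ e^{-t}&\text{if }\alpha-e_k\in\mathcal B_k,\text{ for the inferred scheme},\\ 2-e^{-t}&\text{if }\alpha-e_k\in\mathcal B_k,\text{ for the reflected scheme}.\end{cases}$$
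In all cases $0<\theta_\alpha<1$. Adding $\alpha-e_k$ to $\mathcal B_k$ moves $\theta_\alpha$ strictly away from $1$ for the inferred scheme, and strictly toward $1$ for the reflected scheme.

*Proof.* Put
$$t_k=\frac{1-e^{-\lambda_k\delta}}{\lambda_k},\qquad G_k=\int_0^\delta e^{-\lambda_k(\delta-s)}(I-P_s^0)\,\partial_kU\,ds .$$
The moments of $\mu$ are bounded uniformly in small $r$. Variation of constants, applied twice, gives $\delta a_k^*=t_kf_k+rG_k+O(r^2)$ in $L^2(\mu)$. It also gives $\delta\hat M_{kk}=t_k+O(r)$.

Let $\Pi_k^0$ be the projection in $L^2(\gamma)$ onto the span of $x_k$ and $\{\mathrm{He}_\beta:\beta\in\mathcal B_k\}$. The normal matrix is within $O(r)$ of an invertible limit, so
$$\delta\hat a_k=t_kf_k+r\Pi_k^0G_k+O(r^2).$$
From here on, $O(r^2)$ denotes a polynomial of bounded degree with coefficients of that size. One step of either scheme is
$$x_k\longmapsto e^{-\lambda_k\delta}x_k-rp_k(x)+O(r)\,x_k+O(r^2)+\sigma_k\zeta_k,\qquad p_k=t_k\partial_kU\mp\Pi_k^0G_k .$$
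The upper sign is for the inferred scheme and the lower for the reflected one. The $\zeta_k$ are independent standard Gaussians, and $\sigma_k^2=(1-e^{-2\lambda_k\delta})/\lambda_k+O(r)$.

The safeguarded chain has a unique invariant law by Doeblin's theorem. For small $r$,
$$|Y_{n+1}|\le e^{-\delta\min_k\lambda_k}|Y_n|+1+C|\zeta| .$$
So $\rho$ has sub-Gaussian tails uniformly in $r$, and the safeguard affects the averages below by less than any power of $r$. Inside the ball, for every $\alpha\ne0$,
$$Q\mathrm{He}_\alpha=e^{-\lambda_\alpha\delta}\mathrm{He}_\alpha+\sum_k\big(-rp_k+O(r)x_k\big)P_\delta^0\partial_k\mathrm{He}_\alpha+\sum_kO(r)\,P_\delta^0\partial_k^2\mathrm{He}_\alpha+O(r^2).$$
Integrating against $\rho$ first shows that $\rho(\mathrm{He}_\alpha)=O(r)$. Hence $\rho(g)=\gamma(g)+O(r)$ for every polynomial $g$, and we may replace $\rho$ by $\gamma$ in the two sums.

For $\alpha$ as in the statement, $\gamma(x_k\partial_k\mathrm{He}_\alpha)=\gamma(\partial_k^2\mathrm{He}_\alpha)=0$. Since $\partial_k\mathrm{He}_\alpha$ is a multiple of $\mathrm{He}_{\alpha-e_k}$, we get
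$$(1-e^{-\lambda_\alpha\delta})\,\rho(\mathrm{He}_\alpha)=-r\sum_ke^{-(\lambda_\alpha-\lambda_k)\delta}\,\gamma(p_k\,\partial_k\mathrm{He}_\alpha)+O(r^2).$$
The identity $\gamma(\partial_kU\,\partial_k\mathrm{He}_\alpha)=\alpha_k\lambda_k\gamma(U\,\mathrm{He}_\alpha)$ yields
$$\gamma(p_k\,\partial_k\mathrm{He}_\alpha)=\alpha_k\lambda_k\,\gamma(U\,\mathrm{He}_\alpha)\int_0^\delta e^{-\lambda_k(\delta-s)}\,\omega_k\big((\lambda_\alpha-\lambda_k)s\big)\,ds .$$
This proves the formula for $\theta_\alpha$. The choice $\omega_k(t)=e^t$ would give $\theta_\alpha=1$. The comparisons follow from $e^{-t}<1<2-e^{-t}<e^t$ for $t>0$. ∎

## 4 Examples

The numbers in this section are evaluations of the formulas above, not results of simulation.

### 4.1 1D double-well potential

Take $V=\frac12(x^2-1)^2$, the first example of [LLY21], with a constant noise coefficient. Let $m=\mu(x^2)\approx0.893465$. Then
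$$Lf=12x^5-16x^3-8x,\qquad w=Lf+(6m-2)f .$$
All required norms follow from the recursion $\mu(x^{k+3})=\mu(x^{k+1})+\frac k2\mu(x^{k-1})$.

**Table 2: Limits as $\delta\to0$ for the double-well potential**

| Drift basis | $\mathrm{Res}/\delta^2$ | $\mathcal I/\delta^2$, inferred | $\mathcal I/\delta^2$, reflected |
|---|---|---|---|
| $f$ (IS-EM) | 39.0 | 175.6 | 39.0 |
| $f,\ x$ (IS-EM with $c_0$) | 21.9 | 226.7 | 21.9 |
| $f,\ x,\ x^5$, or all of $L^2(\mu)$ | 0 | 292.5 | 0 |

Plain EM has $\mathcal I/\delta^2\to\frac14\|Lf\|^2=135m-2\approx118.6$. Each inferred scheme in the table is thus worse than using no data at all, and each reflected scheme is better.

### 4.2 Coupled quartic wells

Let $V=\sum_kg_kx_k^4+x^\top Ax$, with $g_k>0$ and any matrix $A$. Then $\Delta f_k=-24g_kx_k$. By Theorem 3.6(a), plain RK4 has order one for the invariant measure, and IS-RK4 with $c_0$ has order two, in every dimension.

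The regression finds $c_0=-4g_k\delta+O(\delta^2)$ in entry $k$. This is the mean effect of the unobserved Brownian bridge on the cubic force. For the double well, the limit of $\mathcal I/\delta^2$ is $3.57$ for plain RK4, $2.38$ for IS-RK4, and $0$ for IS-RK4 with $c_0$.

### 4.3 An anharmonic well at a large time-step

Let $V=\frac12x^2+rx^4$. Adding $\mathrm{He}_3$ to the basis gives the same span as including $c_0$. Theorem 3.7 gives the fraction of the fourth Hermite moment that is reproduced as $r\to0$:
$$\theta_4=\frac{4(e^\delta-1)}{e^{4\delta}-1}\quad\text{without }c_0,\qquad\theta_4=\frac{2(1-e^{-2\delta})}{e^{4\delta}-1}\quad\text{with }c_0 .$$
At $\delta=0.2$ these fractions are $72\%$ and $54\%$. Reflecting the second scheme gives $91\%$.

### 4.4 A system with rotation

The gradient assumption cannot be dropped. In $\mathbb R^2$, take $f=-x+\omega Jx$, where $J$ is the rotation by a right angle, so that $\mu=N(0,I_2)$. With all linear fields in $\mathcal A$, the inferred scheme has the exact transition law.

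IS-EM has $c_1=1-\delta/2+O(\delta^2)$ and noise variance $2\delta-2\delta^2+O(\delta^3)$. Its stationary variance is therefore $1+\omega^2\delta/2+O(\delta^2)$. Here the larger dictionary helps.

## 5 Conclusions and outlook

For gradient systems, the one-step fit and the equilibrium of an Euler-type scheme pull the drift in opposite directions. Each gain in the loss costs three times as much in stationary error, and reflection turns the same gain into an improvement. Runge–Kutta basis functions capture the leading state dependence of the noise and escape this law. Even for them, one added basis function can gain or lose an order.

The results have three main limits. (1) They concern infinite data and potentials of polynomial growth, so the exponential potential and the Lorenz system of [LLY21] are not covered. (2) The exchange law is a statement about $\mathcal E$. We do not claim monotonicity in total variation, or of $\mathcal I$ alone outside Theorem 3.2(b). (3) Large time-steps are treated only near Gaussian systems. It remains open to describe strong nonlinearity at large time-steps, and to find the analogue of reflection for non-reversible systems.
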